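\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathcal P}{\longrightarrow}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Epidemic change-point detection with many parameters\\ and the Brownian excursion area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study the quasi-likelihood test of Diop and Kengne for an epidemic change when the number $d$ of parameters is large. Its null limit is the squared diameter of a $d$-dimensional Brownian bridge. Unlike the corresponding limit for a single change, this variable is not asymptotically normal. Centered by $d/4$ and divided by $\sqrt d$, it converges to the area under a Brownian excursion plus an independent $\mathcal N(0,1/24)$ variable. The error is of exact order $d^{-1/6}$, and a three-term expansion of the critical values follows. The same limit is obtained for the test statistic itself when an AR($\infty$) process is fitted by autoregressions of order $d_n\to\infty$, with $d_n=O(n^c)$ and $c<1/4$. The resulting test is consistent against a change at any lag.

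\section{Introduction}

Let $(\xi_t)_{t\in\Z}$ be independent and identically distributed (iid) with mean zero and variance one. An affine causal model with parameter $\theta\in\Theta\subset\R^d$ is a recursion
\begin{equation}\label{model}
X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots).
\end{equation}
ARMA and GARCH processes and their infinite-order versions have this form; see Bardet and Wintenberger (2009). Given $X_1,\ldots,X_n$, the epidemic change-point problem is to decide between:
\begin{enumerate}
\item[H$_0$:] the observations come from a stationary solution with a single parameter value;
\item[H$_1$:] the parameter takes another value on an unknown stretch $t_1^*<t\le t_2^*$, and its initial value elsewhere.
\end{enumerate}
Diop and Kengne (2021b) compare quasi-maximum likelihood estimators (QMLE) computed before, inside and after each candidate stretch. For fixed $d$, the null limit of their statistic is
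\begin{equation}\label{Qd}
\cQ_d=\sup_{0\le s\le t\le1}\|W_d(t)-W_d(s)\|^2,
\end{equation}
the squared diameter of a standard Brownian bridge $W_d$ in $\R^d$. The class (\ref{model}) is designed for infinite memory, but the test monitors only $d$ coefficients. To monitor all the lags without a parametric link between them, one has to let $d$ grow. What then becomes of $\cQ_d$, and of the test?

\medskip

The law of $\cQ_1$ goes back to Kuiper (1960). For epidemic tests in fixed dimension, see Ra\v ckauskas and Suquet (2004), Jaru\v skov\'a and Piterbarg (2011) and Aston and Kirch (2012); Diop and Kengne (2021a) give simulated quantiles of $\cQ_d$ for $d\le5$. The closest results in growing dimension concern a single change. Aue {\it et al.} (2009, Remark 2.1) showed that
\begin{equation}\label{amoc}
d^{-1/2}\Big(\sup_{0\le t\le1}\|W_d(t)\|^2-d/4\Big)\toD\mathcal N(0,1/8)\qquad(d\to\infty).
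\end{equation}
Fremdt {\it et al.} (2014, Corollary 3.1) obtained this limit for independent functional data when $d$ grows with $n$. Gupta and Seo (2023) studied tests for a single break in autoregressions of growing order, allowing for conditional heteroscedasticity. On the geometric side, Jin (2025), following Kabluchko and Marynych (2024), found the deterministic Gromov--Hausdorff limit of random walk bridges in growing dimension. This corresponds to the law of large numbers $\cQ_d/d\to1/4$. We know of no result on the fluctuations of $\cQ_d$.

\medskip

We show that the epidemic analogue of (\ref{amoc}) is
\begin{equation}\label{main}
d^{-1/2}(\cQ_d-d/4)\toD\cA+Z/\sqrt{24},
\end{equation}
where $\cA$ is the area under a standard Brownian excursion (the Airy distribution) and $Z$ is an independent standard normal variable. In (\ref{amoc}) only the times close to $1/2$ matter. In (\ref{Qd}) all the windows of length $1/2$ have the same expected value, and their competition produces $\cA$. We also identify the next term of the distribution function. We then prove that the test statistic has the limit (\ref{main}) for autoregressions whose order grows with $n$, and that it remains consistent.

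\medskip

Section 2 describes the autoregressive setting. Section 3 recalls the statistic and states the three theorems. Section 4 discusses the critical values, and Section 5 contains the proofs.

\section{Assumptions and QMLE}

The following notation is used.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector, sequence or matrix, $|\cdot|_1$ is the $\ell^1$ norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Vectors of $\R^d$ are identified with sequences by appending zeros.
\item $\|Y\|_p=(\E\|Y\|^p)^{1/p}$ for a random vector $Y$, and $\mathcal F_t=\sigma(\xi_s,\,s\le t)$.
\item $T_{k,k'}=\{k,\ldots,k'\}$ is called a segment, and $|T|$ is the length of the segment $T$.
\end{itemize}
Our statistical results concern the AR($\infty$) member of the class (\ref{model}),
\begin{equation}\label{ar}
X_t=\sum_{k\ge1}\phi_kX_{t-k}+\xi_t,
\end{equation}
where the whole sequence $\phi=(\phi_k)_{k\ge1}$ is unknown.

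\medskip
\noindent{\bf Assumption A$(\phi)$:} {\em $|\phi|_1<1$, and $\phi_k=O(k^{-\gamma})$ for some $\gamma>3/2$.}

\medskip
\noindent{\bf Assumption M:} {\em $\|\xi_0\|_p<\infty$ for every $p\ge1$.}

\medskip
\noindent Assumption A$(\phi)$ is the form taken here by the contraction and decay conditions of Diop and Kengne (2021b). It gives a stationary solution $X_t=\sum_{j\ge0}\psi_j\xi_{t-j}$ with $|\psi|_1\le(1-|\phi|_1)^{-1}$.

We fit an AR($d$) model on the compact set $\Theta_d=\{\theta\in\R^d:|\theta|_1\le1\}$. Let $\bX_t=(X_{t-1},\ldots,X_{t-d})'$, and let $\widehat\bX_t$ be the same vector with the unobserved values $X_s$, $s\le0$, replaced by zero. The Gaussian QMLE on a segment $T$ is any measurable choice of
\[
\widehat\theta(T)\in\underset{\theta\in\Theta_d}{\rm argmin}\sum_{t\in T}\widehat q_t(\theta),\qquad \widehat q_t(\theta)=(X_t-\theta'\widehat\bX_t)^2 .
\]
The order $d=d_n$ and two sequences of positive integers $u_n,v_n$ are subject to the next condition.

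\medskip
\noindent{\bf Assumption S:} {\em $d_n\to\infty$, $d_n=O(n^c)$ for some $c<1/4$, $d_n^4=o(u_n)$, and $u_n+v_n=o(n)$.}

\medskip
\noindent For instance, $d_n=[n^{1/5}]$, $u_n=[n^{9/10}]$ and $v_n=[\log^2n]$ are admissible. The order may also grow arbitrarily slowly.

\section{Test statistic and asymptotic results}

The statistic is that of Diop and Kengne (2021b). For a segment $T$, let $\widehat F(T)$ and $\widehat G(T)$ be the averages over $t\in T$ of $\nabla^2\widehat q_t$ and $\nabla\widehat q_t\nabla\widehat q_t^{\,\prime}$, evaluated at $\widehat\theta(T)$. Let $\widehat\Sigma(u_n)$ be the mean of the three matrices
\[
\widehat F(T)\widehat G(T)^{-1}\widehat F(T),\qquad T\in\{T_{1,u_n},\ T_{u_n+1,n-u_n},\ T_{n-u_n+1,n}\},
\]
where a matrix is taken to be zero if $\widehat G(T)$ is singular. Let $\cT_n$ be the set of integer pairs $k=(k_1,k_2)$ for which $k_1$, $k_2-k_1$ and $n-k_2$ are all at least $v_n$. Put
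\begin{gather}
C_{n,k}=\frac{k_2-k_1}{n^{3/2}}\Big[(n-k_2+k_1)\widehat\theta(T_{k_1+1,k_2})-k_1\widehat\theta(T_{1,k_1})-(n-k_2)\widehat\theta(T_{k_2+1,n})\Big],\label{C}\\
\widehat Q_{n,k}=C_{n,k}'\widehat\Sigma(u_n)C_{n,k},\qquad \widehat Q_n=\max_{k\in\cT_n}\widehat Q_{n,k}.\nonumber
\end{gather}
A maximizing pair is denoted by $(\widehat t_1,\widehat t_2)$. The test rejects H$_0$ when $\widehat Q_n>c_{d,\alpha}$, the $(1-\alpha)$-quantile of $\cQ_d$. The statistic is unchanged when the data are multiplied by a nonzero constant, so the unit variance in (\ref{ar}) is no restriction.

\medskip

Let $e$ be a standard Brownian excursion on $[0,1]$ and $Z$ an independent standard normal variable. Set
\[
\cA=\int_0^1e(x)\,dx,\qquad \Lambda=\cA+Z/\sqrt{24}.
\]
Denote by $\Psi$ the distribution function of $\Lambda$, which is smooth with $\Psi'>0$, and let $q_\alpha=\Psi^{-1}(1-\alpha)$. Next, let $B$ be a two-sided standard Brownian motion. Let $R$ be the norm of an independent two-sided standard Brownian motion in $\R^3$. Define
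\begin{equation}\label{kappa}
\Delta=\sup_{x,y\in\R}\Big\{\frac{B(x)-B(y)-R(x)-R(y)}{\sqrt2}-(x-y)^2\Big\},\qquad \kappa=\E\Delta .
\end{equation}
The first theorem concerns $\cQ_d$ alone. It therefore describes the critical values for every model in the class (\ref{model}).

\begin{thm}\label{th1}
We have $0<\kappa<\infty$. As $d\to\infty$, uniformly in $x\in\R$,
\begin{equation}\label{edge}
\PP\Big(\frac{\cQ_d-d/4}{\sqrt d}\le x\Big)=\Psi(x)-\kappa\,\Psi'(x)\,d^{-1/6}+o(d^{-1/6}).
\end{equation}
Consequently, for each $\alpha\in(0,1)$,
\begin{equation}\label{quant}
c_{d,\alpha}=\frac d4+q_\alpha\,d^{1/2}+\kappa\,d^{1/3}+o(d^{1/3}).
\end{equation}
\end{thm}

\noindent Thus (\ref{main}) holds, with a Kolmogorov distance of exact order $d^{-1/6}$. Equivalently to (\ref{main}), the diameter of the bridge satisfies $\sqrt{\cQ_d}-\sqrt d/2\toD\Lambda$, without any rescaling. The third term in (\ref{quant}) does not depend on the level.

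In the second theorem, the dimension and the sample size grow together.

\begin{thm}\label{th2}
Under H$_0$, let $(X_t)$ be the stationary solution of (\ref{ar}), and assume {\bf A$(\phi)$}, {\bf M} and {\bf S}. Then, as $n\to\infty$,
\[
\frac{\widehat Q_n-d_n/4}{\sqrt{d_n}}\toD\cA+\frac Z{\sqrt{24}}\qquad\text{and}\qquad\frac{\widehat t_2-\widehat t_1}n\toP\frac12 .
\]
\end{thm}

\noindent By Theorems \ref{th1} and \ref{th2}, both thresholds $c_{d_n,\alpha}$ and $d_n/4+q_\alpha\sqrt{d_n}$ give the asymptotic size $\alpha$. No undersmoothing condition such as $\sum_{k>d_n}|\phi_k|=o(n^{-1/2})$ is needed. The second limit says that a false alarm of this test typically reports an epidemic covering half of the sample.

\medskip

The alternative is specified as follows.

\medskip
\noindent{\bf Assumption B:} {\em $t_j^*=[n\tau_j^*]$ with $0<\tau_1^*<\tau_2^*<1$. Up to time $t_1^*$, the process is the stationary solution of (\ref{ar}) with coefficients $\phi^{(1)}$. It then obeys (\ref{ar}) with $\phi^{(2)}\ne\phi^{(1)}$ up to time $t_2^*$, and with $\phi^{(1)}$ afterwards.}

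\begin{thm}\label{th3}
Under H$_1$, assume {\bf B}, {\bf A$(\phi^{(1)})$}, {\bf A$(\phi^{(2)})$}, {\bf M} and {\bf S}. Then $\PP(\widehat Q_n\ge bn)\to1$ for some $b>0$.
\end{thm}

\noindent Both thresholds are $O(d_n)=o(n)$. Hence the power tends to one, whatever the lags at which $\phi^{(1)}$ and $\phi^{(2)}$ differ.

\section{Some numerical results}

Nothing in this section is used in the proofs, and no simulation is reported.

\subsection{Quantiles of the limit}

The first four moments of $\cA$ are $\sqrt{\pi/8}$, $5/12$, $15\sqrt{2\pi}/128$ and $221/1008$; see Janson (2007). Therefore
\[
\E\Lambda=\sqrt{\pi/8}\approx0.627,\qquad {\rm Var}\,\Lambda=\frac{11}{24}-\frac\pi8\approx0.0656 .
\]
The table compares four-moment Cornish--Fisher approximations of $q_\alpha$ with the quantiles of the limit in (\ref{amoc}).
\begin{center}
\begin{tabular}{lccc}
\hline
$\alpha$&0.10&0.05&0.01\\
\hline
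Epidemic change, $q_\alpha$ (approximate)&0.96&1.06&1.25\\
Single change, $\mathcal N(0,1/8)$&0.45&0.58&0.82\\
\hline
\end{tabular}
\end{center}
The $5\%$ point for a single change lies below the mean of $\Lambda$, so the normal calibration cannot be carried over. We have no closed form for $\kappa$. Since the convergence is slow, (\ref{quant}) should not replace a simulation of $\cQ_d$ when $d$ is small.

\subsection{A check in small dimension}

For unit vectors $v,w\in\R^d$ and functions $\chi,\widetilde\chi\in L^2[0,1]$ of norm at most $1/2$,
\[
\|v\otimes\chi-w\otimes\widetilde\chi\|^2=\|\chi-\widetilde\chi\|^2+\langle\chi,\widetilde\chi\rangle\|v-w\|^2\le\|\chi-\widetilde\chi\|^2+\tfrac14\|v-w\|^2 .
\]
Take $\chi=\one_{(s,t]}-(t-s)$. The mean range of $W_1$ is $\sqrt{\pi/2}$, so the Sudakov--Fernique inequality gives the Chevet--Gordon bound $\E\sqrt{\cQ_d}\le\sqrt d/2+\sqrt{\pi/2}$. Gaussian concentration then yields, for every $d$,
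\[
c_{d,\alpha}\le\Big(\sqrt d/2+\sqrt{\pi/2}+\sqrt{\log(1/\alpha)/2}\Big)^2 .
\]
In particular $c_{5,0.05}<12.93$. Table 1 in the March 2021 preprint of Diop and Kengne (2021a) lists $14.471$, and its $5\%$ values increase by about $2.9$ per parameter. That table should be recomputed before it is used or extrapolated.

\section{Proofs of the main results}

Below, $C$ denotes constants that depend neither on $d$ nor on $n$, but may depend on a moment order $p\ge2$. We often use Burkholder's inequality for martingale differences $D_j$, in the form
\begin{equation}\label{burk}
\Big\|\max_k\Big|\sum_{j\le k}D_j\Big|\Big\|_p^2\le C\sum_j\|D_j\|_p^2 .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

Let $\mathcal I=\{(s,t):0\le s\le t\le1\}$. For $(s,t)\in\mathcal I$, write $\lambda=t-s$ and $\chi_{s,t}=\one_{(s,t]}-\lambda$. Let $\mathsf N$ be an isonormal Gaussian process on $L^2([0,1]^2)$, and put
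\[
\G_d(s,t)=\frac{\|W_d(t)-W_d(s)\|^2-d\lambda(1-\lambda)}{\sqrt d},\qquad \G(s,t)=\sqrt2\,\mathsf N(\chi_{s,t}\otimes\chi_{s,t}).
\]
Then
\begin{equation}\label{pen}
\frac{\cQ_d-d/4}{\sqrt d}=\max_{\mathcal I}\big\{\G_d(s,t)-\sqrt d\,(\lambda-\tfrac12)^2\big\}.
\end{equation}
The increments of $\G_d$ and $\G$ between $(s,t)$ and $(s',t')$ have $L^p$ norm at most $C(|s-s'|+|t-t'|)^{1/2}$, for every $p$. For $\G_d$, this follows from (\ref{burk}) applied to the sum over the $d$ coordinates. By Kolmogorov's criterion, we may take $\G$ continuous, and
\begin{equation}\label{hold}
\text{the $\tfrac25$-H\"older norms of $\G_d$ and $\G$ are bounded in every $L^p$, uniformly in $d$.}
\end{equation}
We first replace $\G_d$ by $\G$, then simplify $\G$ near the line $\lambda=1/2$, and finally study the resulting maximum.

\begin{lem}\label{couple}
For each $d$, one can construct $W_d$ and $\mathsf N$ on a common probability space so that $\big\|\sup_{\mathcal I}|\G_d-\G|\big\|_p\le Cd^{-1/5}$ for every $p$.
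\end{lem}

\pf Write $W_d(t)=\mathbf B(t)-t\mathbf B(1)$, with $\mathbf B$ a standard Brownian motion in $\R^d$. Let $m=[\sqrt d]$ and $g_j=\sqrt m\,\{\mathbf B(j/m)-\mathbf B((j-1)/m)\}$ for $1\le j\le m$. We use Bartlett's decomposition (Muirhead (1982), Theorem 3.2.14). It states that the Gram matrix $(g_i'g_j)$ equals $LL'$, where $L$ is lower triangular with independent entries, $L_{jj}>0$, $L_{jj}^2\sim\chi^2_{d-j+1}$, and $L_{ij}\sim\mathcal N(0,1)$ for $i>j$.

Let $N_{ij}$ be $m$ times the value of $\mathsf N$ at the indicator of $(\frac{i-1}m,\frac im]\times(\frac{j-1}m,\frac jm]$. These variables are iid standard normal. We can therefore couple $\mathbf B$ and $\mathsf N$ so that $L_{ij}=(N_{ij}+N_{ji})/\sqrt2$ for all $i>j$.

Suppose that $s$ and $t$ are multiples of $1/m$. Put $v_j=\chi_{s,t}(j/m)/\sqrt m$ and $\eta_j=\sum_{i>j}v_iL_{ij}$. Then $|v_j|\le m^{-1/2}$. The $\eta_j$ are independent centered normal variables with variance at most one, and they are independent of the diagonal of $L$. We have
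\[
\|W_d(t)-W_d(s)\|^2=\sum_j(v_jL_{jj}+\eta_j)^2,\qquad \G(s,t)=2\sum_jv_j\eta_j+\sqrt2\sum_jv_j^2N_{jj}.
\]
Hence $\sqrt d\,(\G_d-\G)(s,t)$ equals
\[
\sum_jv_j^2(L_{jj}^2-\E L_{jj}^2)+\sum_j(\eta_j^2-\E\eta_j^2)+2\sum_jv_j(L_{jj}-\sqrt d)\eta_j-\sqrt{2d}\sum_jv_j^2N_{jj}.
\]
Each sum has independent centered terms. Moreover $\|L_{jj}^2-d\|_p\le C\sqrt d$, and so $\|L_{jj}-\sqrt d\|_p\le C$. By (\ref{burk}), the squared $L^p$ norms of the four terms are at most $Cd/m$, $Cm$, $C$ and $Cd/m$. Thus $\|(\G_d-\G)(s,t)\|_p\le Cd^{-1/4}$.

There are at most $4d$ grid points, so the maximum over the grid has $L^p$ norm at most $Cd^{1/p-1/4}$. This is at most $Cd^{-1/5}$ for $p\ge20$, which suffices. By (\ref{hold}), passing from the grid to $\mathcal I$ costs at most $Cm^{-2/5}\le Cd^{-1/5}$. \eop

A {\em Watson process} is a process distributed as $W_1-\int_0^1W_1$, extended to $\R$ with period one. It is stationary and Gaussian, with covariance
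\begin{equation}\label{wat}
\varrho(h)=\tfrac1{12}-\tfrac12h(1-h),\qquad0\le h\le1 .
\end{equation}

\begin{lem}\label{additive}
There are a Watson process $U$ and an independent standard normal variable $Z$, both functions of $\mathsf N$, such that $\widetilde\G(s,t)=U(s)+U(t)+Z/\sqrt{24}$ satisfies
\[
\Big\|\sup_{|\lambda-1/2|\le\delta}|\G-\widetilde\G|\Big\|_p\le C\delta^{9/10}\qquad\text{for every $p$ and all }0<\delta\le1/2 .
\]
\end{lem}

\pf Identify $[0,1]$ with the circle $\R/\Z$. Let $A_s$ be the set of pairs $(x,x')$ such that the shorter arc joining $x$ and $x'$ contains $s$. If $s$ and $t$ are at distance $h$ on the circle, integration over the length $l$ of that arc gives
\begin{equation}\label{leb}
{\rm Leb}(A_s\cap A_t)=2\int_h^{1/2}(l-h)\,dl=(\lambda-\tfrac12)^2 .
\end{equation}
In particular ${\rm Leb}(A_s)=1/4$.

Put $a_s=\frac18-\frac12\one_{A_s}$ and $\widetilde\chi=\one_{(s,t]}-\frac12$. Outside a null set, $\widetilde\chi(x)\widetilde\chi(x')$ equals $-1/4$ if the arc contains exactly one of $s$ and $t$, and $1/4$ otherwise. In other words,
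\[
\widetilde\chi\otimes\widetilde\chi=a_s+a_t+\one_{A_s\cap A_t}.
\]
The functions $\widetilde\chi$ and $\chi_{s,t}$ differ by the constant $\lambda-1/2$, and both have $L^2$ norm at most $1/2$. With (\ref{leb}), this gives
\begin{equation}\label{L2}
\|\chi_{s,t}\otimes\chi_{s,t}-a_s-a_t\|_{L^2}\le2|\lambda-\tfrac12| .
\end{equation}
By (\ref{leb}) again, the process $\sqrt2\,\mathsf N(a_s)$ has covariance
\[
2\langle a_s,a_t\rangle=\tfrac12(\lambda-\tfrac12)^2-\tfrac1{32}=\varrho(\lambda)+\tfrac1{96}.
\]
Take a continuous version, call its integral $Z/\sqrt{96}$, and let $U$ be the process minus its integral. Then $(U,Z)$ has the required law, and $\widetilde\G(s,t)=\sqrt2\,\mathsf N(a_s+a_t)$.

By (\ref{L2}), the Gaussian field $\G-\widetilde\G$ has $L^p$ norm at most $C\delta$ at each point of the strip $|\lambda-1/2|\le\delta$. Its $\frac25$-H\"older norm belongs to every $L^p$. The strip has a $\delta^3$-net with at most $C\delta^{-6}$ points. The supremum therefore has $L^p$ norm at most $C(\delta^{1-6/p}+\delta^{6/5})$, and it suffices to take $p\ge60$. \eop

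Now set
\[
\mathcal M_d=\max_{\mathcal I}\big\{U(s)+U(t)-\sqrt d\,(\lambda-\tfrac12)^2\big\}.
\]
We need two classical facts. If a standard Brownian bridge is extended periodically and restarted at its minimum, with the minimum value subtracted, it becomes a standard excursion (Vervaat (1979)). A standard excursion is distributed as the norm of a three-dimensional Brownian bridge (Revuz and Yor (1999), Chapter XII). The first fact gives the known identity in law between the maximum of a Watson process and $\cA$; see Darling (1983) and Janson (2007). The idea of magnifying a Brownian path at its maximum, where a two-sided Bessel process appears, is borrowed from Asmussen {\it et al.} (1995).

\begin{lem}\label{zoom}
The variable $\cA=\max_x\{U(x)+U(x+\frac12)\}$ is distributed as the excursion area. Write $\mathcal M_d=\cA+d^{-1/6}\Delta_d$. Then $\sup_d\E\Delta_d^2<\infty$ and $\E\Delta^2<\infty$. Moreover $(\cA,\Delta_d)\toD(\cA,\Delta)$, where the two limiting variables are independent.
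\end{lem}

\pf {\em Step 1: rescaling.} Let $U_\pm(x)=U(x)\pm U(x+\frac12)$. By (\ref{wat}), these stationary Gaussian processes are uncorrelated, hence independent. At lag $h\in[0,\frac12]$, their covariances are $\varrho(2h)$ and $\frac14-h$, respectively. Thus $U_+(\cdot/2)$ is a Watson process. On each interval of length $1/2$, the increments of $U_-/\sqrt2$ are those of a standard Brownian motion.

Let $\sigma\in[0,\frac12)$ maximize $U_+$. By Vervaat's theorem, $e(x)=U_+(\sigma)-U_+(\sigma+x/2)$ is a standard excursion, extended periodically. Since $U_+$ has integral zero, $\int_0^1e=U_+(\sigma)=\cA$. As only laws matter, we may write $e=\|\mathbf b\|$, with $\mathbf b$ a periodically extended three-dimensional bridge.

Put $\ell=d^{1/3}/2$; it is enough to consider $\ell\ge4$. Define
\[
R_\ell(x)=\sqrt\ell\,\|\mathbf b(x/\ell)\|,\qquad B_\ell(x)=\sqrt\ell\,\big\{U_-(\sigma+x/(2\ell))-U_-(\sigma)\big\}.
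\]
Because $U_-$ is stationary and independent of $U_+$, the process $B_\ell$ is independent of $e$, and we may take it independent of $\mathbf b$. It has standard Brownian increments on each interval of length $\ell$.

The expression maximized in $\mathcal M_d$ depends only on the unordered pair $\{s,t\}$ on the circle. For the pair $\{x,y+\frac12\}$ with $|x-y|\le\frac12$, it equals
\[
\tfrac12\{U_+(x)+U_+(y)+U_-(x)-U_-(y)\}-\sqrt d\,(x-y)^2 .
\]
This is invariant under $(x,y)\mapsto(y+\frac12,x+\frac12)$, so we may require $|x\wedge y-\sigma|\le\frac14$. Centering at $\sigma$ and dilating time by $2\ell$, we obtain
\begin{equation}\label{Deltad}
\Delta_d=\max_{|x\wedge y|\le\ell/2,\ |x-y|\le\ell}\Big\{\frac{B_\ell(x)-B_\ell(y)-R_\ell(x)-R_\ell(y)}{\sqrt2}-(x-y)^2\Big\}.
\end{equation}
The expression in braces vanishes at the origin, so $\Delta_d\ge0$.

\smallskip
{\em Step 2: localization.} For each integer $j$ such that $[j,j+1]$ meets $[-\ell/2,\ell/2]$, put
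\[
r_j=\min_{[j,j+1]}R_\ell,\qquad H_j=\sup_{x\in[j,j+1],\ y\ge x}\big\{|B_\ell(y)-B_\ell(x)|-(y-x)^2\big\}.
\]
These two variables are independent. When $x\wedge y\in[j,j+1]$, the expression in (\ref{Deltad}) is at most $(H_j-r_j)/\sqrt2$.

Let $\omega_i$ be the oscillation of $B_\ell$ on $[i,i+1]$. It is distributed as the range of a Brownian motion on $[0,1]$. If $x\in[j,j+1]$, $y\in[j+k,j+k+1]$ and $k\ge0$, then
\begin{equation}\label{osc}
|B_\ell(y)-B_\ell(x)|-(y-x)^2\le\sum_{i=0}^k\omega_{j+i}-(k-1)_+^2\le\sum_{i\ge0}\big(\omega_{j+i}-(i-1)_+\big)_+ .
\end{equation}
So every moment of $H_j$ is bounded uniformly in $j$ and $\ell$.

We also have
\begin{equation}\label{ball}
\PP(r_j\le z)\le C(1+z)^3(1+|j|)^{-3/2},\qquad z\ge0 .
\end{equation}
Indeed, by time reversal it suffices to take $1\le j\le\ell/2$. On $[0,3\ell/4]$, the law of $\sqrt\ell\,\mathbf b(\cdot/\ell)$ has density at most $4^{3/2}$ with respect to that of a three-dimensional Brownian motion $\mathbf w$. For $\mathbf w$, the event in question forces
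\[
\|\mathbf w(j)\|\le z+\max_{[j,j+1]}\|\mathbf w-\mathbf w(j)\| .
\]
The two sides are independent, and the density of $\mathbf w(j)$ is at most $j^{-3/2}$. This proves (\ref{ball}).

Conditioning on $H_j$, we get
\begin{equation}\label{summ}
\E\big[(1+H_j^2)\one_{\{H_j\ge r_j\}}\big]\le C(1+|j|)^{-3/2}.
\end{equation}
Since $\Delta_d^2\le\sum_jH_j^2\one_{\{H_j\ge r_j\}}$, the second moments of $\Delta_d$ are bounded.

By (\ref{summ}), the probability that the expression in (\ref{Deltad}) is nonnegative at some point with $|j|>J$ is at most $CJ^{-1/2}$. For fixed $j$ and $k\ge2$, the middle term of (\ref{osc}) is nonnegative with probability at most $Ck^{-2}$, by Markov's inequality for second moments. Hence, with probability at least $1-CJ^{-1/2}-CJ/K$, only the points with $|j|\le J$ and $k\le K$ matter in (\ref{Deltad}). All of Step 2 applies equally to the processes $(B,R)$ of (\ref{kappa}), with $j$ ranging over $\Z$. In particular $\E\Delta^2<\infty$.

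\smallskip
{\em Step 3: convergence.} The pair $(\mathbf b,\sqrt\ell\,\mathbf b(\cdot/\ell))$ is Gaussian. By Kolmogorov's criterion, it is tight for locally uniform convergence. The covariance of its second component tends to that of a two-sided Brownian motion. The covariances between the coordinates of $\mathbf b(u)$ and $\sqrt\ell\,\mathbf b(x/\ell)$ are at most $|x|/\sqrt\ell$ in absolute value. Thus $(\cA,R_\ell,B_\ell)$ converges in law to $(\cA,R,B)$, with independent components. Apply the continuous mapping theorem to the maximum over $|j|\le J$, $k\le K$. Letting $K\to\infty$ and then $J\to\infty$ in Step 2 completes the proof. \eop

We can now prove the theorem. Lemma \ref{zoom} gives $\kappa<\infty$. The expression in (\ref{kappa}) vanishes at $(0,0)$ and is positive at $(1,0)$ with positive probability, so $\kappa>0$.

Take $\delta=d^{-2/9}$. Outside the strip $|\lambda-1/2|\le\delta$, the penalty $\sqrt d\,(\lambda-1/2)^2$ exceeds $d^{1/18}$. With probability $1-O(d^{-1})$, the suprema of $|\G|$ and $|\widetilde\G|$ are smaller than $d^{1/18}/2$. On this event, the penalized maxima of $\G$ and $\widetilde\G$ are both attained in the strip. Since $\delta^{9/10}=d^{-1/5}$, (\ref{pen}), Lemmas \ref{couple} and \ref{additive}, and Markov's inequality with a large $p$ give
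\begin{equation}\label{close}
\PP\Big(\Big|\frac{\cQ_d-d/4}{\sqrt d}-\mathcal M_d-\frac Z{\sqrt{24}}\Big|>d^{-2/11}\Big)=O(d^{-1}).
\end{equation}
Let $\Phi_*$ be the distribution function of $Z/\sqrt{24}$, so that $\Psi(x)=\E\Phi_*(x-\cA)$. As $Z$ is independent of $U$, Taylor's formula and Lemma \ref{zoom} give, uniformly in $x$,
\begin{align*}
\PP\big(\mathcal M_d+Z/\sqrt{24}\le x\big)&=\E\,\Phi_*(x-\cA-d^{-1/6}\Delta_d)\\
&=\Psi(x)-d^{-1/6}\,\E\big[\Delta_d\Phi_*'(x-\cA)\big]+O(d^{-1/3}).
\end{align*}
The last expectation tends to $\kappa\Psi'(x)$ uniformly in $x$. To see this, realize the convergence of Lemma \ref{zoom} almost surely, and use that $\Phi_*'$ is bounded and Lipschitz and that $(\Delta_d)$ is uniformly integrable.

The density of $\mathcal M_d+Z/\sqrt{24}$ is bounded by $\sup\Phi_*'$, and $2/11>1/6$. Hence (\ref{close}) yields (\ref{edge}). Evaluating (\ref{edge}) at $x=q_\alpha+(\kappa\pm\varepsilon)d^{-1/6}$ gives $1-\alpha\pm\varepsilon\Psi'(q_\alpha)d^{-1/6}+o(d^{-1/6})$, which proves (\ref{quant}). \eop

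\subsection{Proof of Theorem \ref{th2}}

Write $d=d_n$ and $\Gamma=\E\bX_t\bX_t'$. We start with some standard estimates for long autoregressions, in the spirit of Berk (1974). The spectral density of $X$ is bounded above and away from zero. Hence
\begin{equation}\label{spec}
C^{-1}\|a\|\le\Big\|\sum_ka_kX_{-k}\Big\|_2\le C\|a\|
\end{equation}
for every square summable sequence $a$, and $\|\Gamma\|_{\rm op}+\|\Gamma^{-1}\|_{\rm op}\le C$.

Let $\theta_d'\bX_t$ be the linear projection of $X_t$ on $\bX_t$, and write $X_t-\theta_d'\bX_t=\xi_t+\rho_t$. Then $\rho_t=\sum_k(\phi_k-\theta_{d,k})X_{t-k}$ and $\E\bX_t\rho_t=0$. By optimality of the projection, $\|\rho_t\|_2\le\|\sum_{k>d}\phi_kX_{t-k}\|_2$. Using (\ref{spec}), (\ref{burk}) and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{bias}
\|\rho_t\|_4+\|\phi-\theta_d\|\le Cd^{1/2-\gamma},\qquad|\phi-\theta_d|_1\le Cd^{1-\gamma}.
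\end{equation}
In particular $|\theta_d|_1\to|\phi|_1<1$.

Next, $\psi$ is the sum of the convolution powers of $\phi$, and the square root is subadditive. So $\sum_j\sqrt j\,|\psi_j|\le\sum_{r\ge1}r|\phi|_1^{r-1}\sum_k\sqrt k\,|\phi_k|<\infty$, and therefore
\begin{equation}\label{tail}
\sum_{j\ge J}\psi_j^2\le C/J .
\end{equation}
Finally, let $y_t=\sum_ia_i\xi_{t-i}$ and $\widetilde y_t=\sum_j\widetilde a_j\xi_{t-j}$ with summable coefficients. For fixed $i$ and $j$, the variables $\xi_{t-i}\xi_{t-j}-\one_{\{i=j\}}$ are martingale differences in $t$. Applying (\ref{burk}) and summing over $i$ and $j$ gives
\begin{equation}\label{prod}
\Big\|\max_{k\le m}\Big|\sum_{t=1}^k(y_t\widetilde y_t-\E y_t\widetilde y_t)\Big|\Big\|_p\le C|a|_1|\widetilde a|_1\sqrt m .
\end{equation}

For $z=(z_1,\ldots,z_n)\in(\R^d)^n$, $k\in\cT_n$ and a nonempty set $\cK\subset\cT_n$, define
\[
V_k(z)=\sum_{t=k_1+1}^{k_2}z_t-\frac{k_2-k_1}n\sum_{t=1}^nz_t,\qquad V_\cK(z)=\max_{k\in\cK}\|V_k(z)\| .
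\]
Put $Y_t=\Gamma^{-1/2}\bX_t$ and $\zeta_t=Y_t\xi_t/\sqrt n$.

\begin{lem}\label{linear}
Under the assumptions of Theorem \ref{th2},
\begin{enumerate}
\item[(i)] $\max_{k\in\cT_n}\|\Gamma^{1/2}C_{n,k}-V_k(\zeta)\|=o_P(1)$;
\item[(ii)] $\|\widehat F(T)\widehat G(T)^{-1}\widehat F(T)-\Gamma\|_{\rm op}=o_P(d^{-1/2})$ for each of the three segments $T$ defining $\widehat\Sigma(u_n)$.
\end{enumerate}
\end{lem}

\pf (i) For a segment $T\subset T_{1,n}$ of length $m$, put
\[
s_T=\sum_{t\in T}\bX_t(\xi_t+\rho_t),\qquad \widehat s_T=\sum_{t\in T}\widehat\bX_t(X_t-\theta_d'\widehat\bX_t),\qquad\widehat\Gamma_T=\frac1m\sum_{t\in T}\widehat\bX_t\widehat\bX_t' .
\]
We have $\widehat\bX_t=\bX_t$ for $t>d$. Bounding the first $d$ terms in expectation gives, uniformly in $T$,
\begin{equation}\label{init}
\|\widehat s_T-s_T\|=O_P(d^{3/2}),\qquad\Big\|m\widehat\Gamma_T-\sum_{t\in T}\bX_t\bX_t'\Big\|=O_P(d^2).
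\end{equation}
Choose $\eta>0$ with $c+2\eta<1/4$, and let $m_0=n^{1/2-\eta}$, so that $d^2=o(m_0)$. Apply (\ref{prod}) coordinatewise with a large $p$, and take a union bound over the at most $n^2$ segments. Together with (\ref{init}), this shows that with probability tending to one, $\|s_T\|\le n^\eta\sqrt{dm}$ for all $T$, and
\[
\|\widehat s_T\|\le2n^\eta\sqrt{dm},\qquad\|\widehat\Gamma_T-\Gamma\|\le2n^\eta d/\sqrt m\qquad\text{whenever }m\ge m_0 .
\]
We work on this event, and note that $n^\eta d/\sqrt{m_0}\to0$.

If $m\ge m_0$, the unconstrained least squares estimator is $\theta_d+\widehat\Gamma_T^{-1}\widehat s_T/m$. Its Euclidean distance to $\theta_d$ is at most $Cn^\eta\sqrt{d/m}$, so its $\ell^1$ distance tends to zero uniformly. It thus belongs to $\Theta_d$ and equals $\widehat\theta(T)$. It follows that
\[
\|m\Gamma(\widehat\theta(T)-\theta_d)-\widehat s_T\|\le m\|\widehat\Gamma_T-\Gamma\|\,\|\widehat\theta(T)-\theta_d\|\le Cn^{2\eta}d^{3/2}=o(\sqrt n).
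\]
If $m<m_0$, we use that $\Theta_d$ has Euclidean diameter $2$. Then $m\|\widehat\theta(T)-\theta_d\|\le2m_0$ and $\|s_T\|\le n^\eta\sqrt{dm_0}$ are both $o(\sqrt n)$.

Moreover, (\ref{prod}), (\ref{bias}) and $\gamma>3/2$ give
\[
\max_T\Big\|\sum_{t\in T}\bX_t\rho_t\Big\|=O_P(\sqrt n\,d^{3/2-\gamma})=o_P(\sqrt n).
\]
Altogether,
\begin{equation}\label{bah}
\max_T\Big\|\frac{|T|}{\sqrt n}\,\Gamma^{1/2}(\widehat\theta(T)-\theta_d)-\sum_{t\in T}\zeta_t\Big\|=o_P(1).
\end{equation}
The coefficients of the three estimators in (\ref{C}) sum to zero, so $\theta_d$ may be subtracted from each of them. Applying (\ref{bah}) to the three segments proves (i).

\smallskip
(ii) Here $T$ is deterministic, and its length $m$ satisfies $d^4=o(m)$. No union bound is needed, and the argument above gives
\[
\|\widehat\Gamma_T-\Gamma\|=O_P(d/\sqrt m),\qquad\|\widehat\theta(T)-\theta_d\|=O_P(\sqrt{d/m}).
\]
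With $\widehat\xi_t=X_t-\widehat\theta(T)'\widehat\bX_t$, we have $\widehat F(T)=2\widehat\Gamma_T$ and $\widehat G(T)=4m^{-1}\sum_{t\in T}\widehat\xi_t^{\,2}\widehat\bX_t\widehat\bX_t'$. Since $\|\widehat\theta(T)\|\le1$, the indices $t\le d$ contribute $O_P(d^3/m)=o_P(1/d)$ to $\widehat G(T)$. Set
\[
\widehat\Omega=\frac1m\sum_{t\in T,\,t>d}\widehat\xi_t^{\,2}\bX_t\bX_t',\qquad\Omega=\frac1m\sum_{t\in T,\,t>d}\xi_t^2\bX_t\bX_t' .
\]
The matrices $(\xi_t^2-1)\bX_t\bX_t'$ are martingale differences. With (\ref{prod}), this gives $\|\Omega-\Gamma\|_{\rm op}=O_P(d/\sqrt m)$. By Minkowski's inequality and (\ref{bias}), uniformly over unit vectors $v$,
\begin{align*}
\big|(v'\widehat\Omega v)^{1/2}-(v'\Omega v)^{1/2}\big|^2&\le\frac2m\sum_{t\in T}\big(\rho_t^2+\|\widehat\theta(T)-\theta_d\|^2\|\bX_t\|^2\big)\|\bX_t\|^2\\
&=O_P(d^{2-2\gamma}+d^3/m)=o_P(1/d).
\end{align*}
Thus $\widehat F(T)/2$ and $\widehat G(T)/4$ are both within $o_P(d^{-1/2})$ of $\Gamma$ in operator norm, and (ii) follows. \eop

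Let $g=(g_1,\ldots,g_n)$ consist of iid $\mathcal N(0,I_d/n)$ vectors, independent of $(\xi_t)$. The next lemma uses Lindeberg's replacement method with a smoothed maximum; see Chatterjee (2006) and Chernozhukov {\it et al.} (2013) for these devices. An extra step is needed because the conditional covariance of $\zeta_t$ has rank one.

\begin{lem}\label{lind}
Under the assumptions of Theorem \ref{th2}, let $\varphi:\R\to\R$ be bounded, with three bounded continuous derivatives. Then, uniformly over nonempty sets $\cK\subset\cT_n$,
\[
\E\varphi\big(V_\cK(\zeta)-\sqrt d/2\big)-\E\varphi\big(V_\cK(g)-\sqrt d/2\big)\longrightarrow0 .
\]
\end{lem}

\pf Let $\beta=\log^2n$ and
\[
\widetilde V(z)=\frac1\beta\log\sum_{k\in\cK}\exp\sqrt{1+\beta^2\|V_k(z)\|^2},\qquad f(z)=\varphi\big(\widetilde V(z)-\sqrt d/2\big).
\]
Since $0\le\widetilde V-V_\cK\le(1+2\log n)/\beta$, it suffices to compare $\E f(\zeta)$ and $\E f(g)$. The first three derivatives of $x\mapsto\sqrt{1+\|x\|^2}$ are bounded multilinear forms for the Euclidean norm, with bounds free of the dimension. The same holds for $x\mapsto\log\sum_ke^{x_k}$ and the maximum norm. By the chain rule,
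\begin{equation}\label{der}
|D^rf(z)[h_1,\ldots,h_r]|\le C\beta^{r-1}\prod_{i=1}^rV_\cK(h_i),\qquad r=1,2,3 .
\end{equation}
Put $z^{(t)}=(\zeta_1,\ldots,\zeta_{t-1},0,g_{t+1},\ldots,g_n)$, and let $\mathcal H_t(z)$ be the Hessian of $f$ with respect to $z_t$. Replace $g_t$ by $\zeta_t$ one index at a time, and expand around $z^{(t)}$. The linear terms have mean zero, and $\|Y_t\|_p\le C\sqrt d$. Therefore
\begin{equation}\label{swap}
|\E f(\zeta)-\E f(g)|\le\frac1{2n}\sum_{t=1}^n\big|\E\,{\rm tr}\{\mathcal H_t(z^{(t)})(Y_tY_t'-I_d)\}\big|+C\beta^2d^{3/2}n^{-1/2}.
\end{equation}
Let $w=[n^{1/4}]$, so that $w\ge2d$ for large $n$. Let $\widetilde z^{(t)}$ be obtained from $z^{(t)}$ by setting to zero the entries $\zeta_s$ with $t-w<s<t$. Doob's inequality gives $\|V_\cK(z^{(t)}-\widetilde z^{(t)})\|_2\le C\sqrt{wd/n}$. By (\ref{der}) with $r=3$,
\[
\big|{\rm tr}\{(\mathcal H_t(z^{(t)})-\mathcal H_t(\widetilde z^{(t)}))(Y_tY_t'-I_d)\}\big|\le C\beta^2\,V_\cK(z^{(t)}-\widetilde z^{(t)})\,(\|Y_t\|^2+d).
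\]
The expectation of the right-hand side is at most $C\beta^2d\sqrt{wd/n}$.

Now let $Y_t^\circ=\E(Y_t\mid\mathcal F_{t-w})$. Since $X$ is linear, $Y_t-Y_t^\circ$ is centered and independent of $\mathcal F_{t-w}$. Hence
\[
\E(Y_tY_t'-I_d\mid\mathcal F_{t-w})=Y_t^\circ Y_t^{\circ\prime}-\E Y_t^\circ Y_t^{\circ\prime}.
\]
The matrix $\mathcal H_t(\widetilde z^{(t)})$ depends only on $\mathcal F_{t-w}$ and $g$, and its operator norm is at most $C\beta$. By (\ref{tail}),
\[
\big|\E\,{\rm tr}\{\mathcal H_t(\widetilde z^{(t)})(Y_tY_t'-I_d)\}\big|\le C\beta\,\E\|Y_t^\circ\|^2\le C\beta d\sum_{j\ge w-d}\psi_j^2\le C\beta d/w .
\]
The right-hand side of (\ref{swap}) is thus $O(\beta^2d^{3/2}n^{-3/8}+\beta dn^{-1/4})$. This tends to zero because $c<1/4$. \eop

We now prove the theorem. The family $(V_k(g))_k$ is distributed as $(W_d(k_2/n)-W_d(k_1/n))_k$. In this representation, $(V_{\cT_n}(g)^2-d/4)/\sqrt d$ is at most $(\cQ_d-d/4)/\sqrt d$, which converges in law to $\Lambda$.

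For a lower bound, keep only the pairs with $k_2-k_1=[n/2]$. As $v_n=o(n)$, the points $k/n$ become dense in $\{(s,s+\frac12):0\le s\le\frac12\}$. By Lemma \ref{couple} and the continuity of $\G$, the same quantity is at least $\max_s\G(s,s+\frac12)-o_P(1)$. By Lemmas \ref{additive} and \ref{zoom}, this maximum is $\cA+Z/\sqrt{24}$. Hence $(V_{\cT_n}(g)^2-d/4)/\sqrt d\toD\Lambda$, or equivalently $V_{\cT_n}(g)-\sqrt d/2\toD\Lambda$. Lemma \ref{lind} then gives
\begin{equation}\label{Vlim}
V_{\cT_n}(\zeta)-\sqrt d/2\toD\Lambda .
\end{equation}
In particular $V_{\cT_n}(\zeta)=O_P(\sqrt d)$, and Lemma \ref{linear} yields
\begin{equation}\label{unif}
\max_{k\in\cT_n}\big|\widehat Q_{n,k}^{1/2}-\|V_k(\zeta)\|\big|=o_P(1).
\end{equation}
So $\widehat Q_n^{1/2}-\sqrt d/2\toD\Lambda$, which is equivalent to the first assertion.

For the second, fix $\varepsilon\in(0,\frac12)$ and let $\cK$ consist of the pairs with $|(k_2-k_1)/n-\frac12|\ge\varepsilon$. By (\ref{hold}), $V_\cK(g)^2\le d(\frac14-\varepsilon^2)+O_P(\sqrt d)$. Thus $V_\cK(g)-\sqrt d/2\to-\infty$ in probability, and by Lemma \ref{lind} the same holds for $\zeta$. With (\ref{Vlim}) and (\ref{unif}), this shows that $\PP((\widehat t_1,\widehat t_2)\in\cK)\to0$. \eop

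\subsection{Proof of Theorem \ref{th3}}

Let $X^{(j)}$ be the stationary solution of (\ref{ar}) with coefficients $\phi^{(j)}$, driven by the same noise as $X$. Put $a=\max_j|\phi^{(j)}|_1<1$. By induction on $t$, $\|X_t\|_2\le(1-a)^{-1}$.

Suppose that a regime with coefficients $\phi^{(j)}$ starts after time $t^*$. During this regime, $\|X_{t^*+i}-X^{(j)}_{t^*+i}\|_2\le\epsilon_i$, where
\[
\epsilon_i=2(1-a)^{-1}\quad(i\le0),\qquad\epsilon_i=\sum_{k\ge1}|\phi_k^{(j)}|\,\epsilon_{i-k}\quad(i\ge1).
\]
This sequence is bounded and does not depend on $n$. It satisfies $\limsup\epsilon_i\le a\limsup\epsilon_i$, so $\epsilon_i\to0$.

Let $T$ be one of the three true segments, with coefficients $\phi^{(j)}$, and let $T^+$ be $T$ extended by $d$ indices to the left. The preceding bound gives
\[
\sum_{t\in T^+}\big(X_t\one_{\{t\ge1\}}-X_t^{(j)}\big)^2=o_P(n).
\]
Since $|\theta|_1\le1$ on $\Theta_d$, Minkowski's inequality shows that
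\[
\sup_{\theta\in\Theta_d}\Big|\Big(\sum_{t\in T}\widehat q_t(\theta)\Big)^{1/2}-\Big(\sum_{t\in T}(X_t^{(j)}-\theta'\bX_t^{(j)})^2\Big)^{1/2}\Big|=o_P(\sqrt n).
\]
By (\ref{prod}), the second sum divided by $|T|$ is within $O_P(d/\sqrt n)$ of its mean, uniformly in $\theta$. That mean is $1+\|\sum_k(\phi_k^{(j)}-\theta_k)X^{(j)}_{-k}\|_2^2$. The truncation of $\phi^{(j)}$ to its first $d$ terms lies in $\Theta_d$ and tends to $\phi^{(j)}$. Hence (\ref{spec}) gives $\|\widehat\theta(T)-\phi^{(j)}\|\toP0$.

With $k^*=(t_1^*,t_2^*)$ and $\lambda^*=\tau_2^*-\tau_1^*$, it follows that
\[
n^{-1/2}\|C_{n,k^*}\|\toP\lambda^*(1-\lambda^*)\,\|\phi^{(2)}-\phi^{(1)}\|>0 .
\]
For large $n$, the pair $k^*$ belongs to $\cT_n$, and $T_{1,u_n}$ lies in the first regime. By Lemma \ref{linear}(ii), the matrix attached to $T_{1,u_n}$ has smallest eigenvalue bounded away from zero, with probability tending to one. The other two matrices in $\widehat\Sigma(u_n)$ are positive semi-definite. Since $\widehat Q_n\ge\widehat Q_{n,k^*}$, the theorem follows. \eop

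\begin{thebibliography}{99}
\small
\bibitem{AGP} Asmussen, S., Glynn, P., and Pitman, J. Discretization error in simulation of one-dimensional reflecting Brownian motion. {\em Ann. Appl. Probab. 5} (1995), 875--896.
\bibitem{AK} Aston, J. A. D., and Kirch, C. Detecting and estimating changes in dependent functional data. {\em J. Multivariate Anal. 109} (2012), 204--220.
\bibitem{AHHR} Aue, A., H\"ormann, S., Horv\'ath, L., and Reimherr, M. Break detection in the covariance structure of multivariate time series models. {\em Ann. Statist. 37} (2009), 4046--4087.
\bibitem{BW} Bardet, J.-M., and Wintenberger, O. Asymptotic normality of the quasi-maximum likelihood estimator for multidimensional causal processes. {\em Ann. Statist. 37} (2009), 2730--2759.
\bibitem{Be} Berk, K. N. Consistent autoregressive spectral estimates. {\em Ann. Statist. 2} (1974), 489--502.
\bibitem{Ch} Chatterjee, S. A generalization of the Lindeberg principle. {\em Ann. Probab. 34} (2006), 2061--2076.
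\bibitem{CCK} Chernozhukov, V., Chetverikov, D., and Kato, K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Ann. Statist. 41} (2013), 2786--2819.
\bibitem{Da} Darling, D. A. On the supremum of a certain Gaussian process. {\em Ann. Probab. 11} (1983), 803--806.
\bibitem{DKa} Diop, M. L., and Kengne, W. Epidemic change-point detection in general integer-valued time series. arXiv:2103.13336 (2021a).
\bibitem{DKb} Diop, M. L., and Kengne, W. Epidemic change-point detection in general causal time series. arXiv:2105.13836 (2021b).
\bibitem{FHKS} Fremdt, S., Horv\'ath, L., Kokoszka, P., and Steinebach, J. G. Functional data analysis with increasing number of projections. {\em J. Multivariate Anal. 124} (2014), 313--332; arXiv:1302.6102.
\bibitem{GS} Gupta, A., and Seo, M. H. Robust inference on infinite and growing dimensional time-series regression. {\em Econometrica 91} (2023), 1333--1361.
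\bibitem{Ja} Janson, S. Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas. {\em Probab. Surv. 4} (2007), 80--145.
\bibitem{JP} Jaru\v skov\'a, D., and Piterbarg, V. I. Log-likelihood ratio test for detecting transient change. {\em Statist. Probab. Lett. 81} (2011), 552--559.
\bibitem{Ji} Jin, B. Random bridges in spaces of growing dimension. arXiv:2503.13132 (2025).
\bibitem{KM} Kabluchko, Z., and Marynych, A. Random walks in the high-dimensional limit I: The Wiener spiral. {\em Ann. Inst. H. Poincar\'e Probab. Statist. 60} (2024); arXiv:2211.08538.
\bibitem{Ku} Kuiper, N. H. Tests concerning random points on a circle. {\em Proc. Kon. Nederl. Akad. Wetensch. A 63} (1960), 38--47.
\bibitem{Mu} Muirhead, R. J. {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{RS} Ra\v ckauskas, A., and Suquet, C. H\"older norm test statistics for epidemic change. {\em J. Statist. Plann. Inference 126} (2004), 495--520.
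\bibitem{RY} Revuz, D., and Yor, M. {\em Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{Ve} Vervaat, W. A relation between Brownian bridge and Brownian excursion. {\em Ann. Probab. 7} (1979), 143--149.
\end{thebibliography}
\end{document}
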